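\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sin}{\mathcal{S}_{in}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\newtheorem{theorem}{Theorem}

\title{A Forward-Pass Proof of the Dual Bound for Deep Network Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Dvijotham, Stanforth, Gowal, Mann and
Kohli: an explicit convex function of unconstrained multipliers bounds the
worst violation of a specification by a neural network. We prove the bound by
evaluating its terms along one forward pass and adding the results. The proof
forms no Lagrangian, decomposes no optimization problem and cites no result.
We also give a short proof of the companion theorem, that for ReLU networks
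the bound is equivalent to the dual of Ehlers' linear program. The multipliers
of that program are the values of one affine function at the corners of a
triangle.
\end{abstract}

\section{INTRODUCTION}
To verify a neural network is to show that its output meets a specification
for every input in a given set. An unsuccessful attack does not show this, but
a nonpositive upper bound on the largest violation does. \citet{Dual}
introduced such a bound for general activation functions. Their main theorem
(Theorem~1 there and here) says that the bound is valid for all values of its
multipliers and is convex in them. One can therefore improve it by a
subgradient method and stop at any iterate.

\paragraph{The Lagrangian route.}
The known proof of validity has three steps. It first builds a relaxed problem
in which all activations vary independently and the network equations are
moved into the objective. It then applies weak duality. Finally, it regroups
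the objective and splits the maximization over layers and over neurons, to
identify the relaxed optimum with the explicit bound. In \citet{Dual} this work
precedes the statement, so that the printed proof takes two sentences.

\paragraph{Towards a direct proof.}
The relaxed problem is not needed for the theorem. It is enough to look at
activations that the network really produces. Our contributions are as follows.
\begin{enumerate}
\item We prove the main theorem in full generality from two inequalities, each
an instance of the definition of a supremum.
\item We prove the equivalence with the dual of the linear program (LP) of
\citet{Ehlers}, which is Theorem~2 of \citet{Dual} and has the longest proof in
that paper, by writing down the LP multipliers directly.
\end{enumerate}
The gain in the first item is modest, because the original argument is already
elementary. Our proof omits steps of the weak duality argument and does not
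rest on a new principle, and our reason for convexity is the original one. The
saving in the second item is larger.

\section{Related Work}

\paragraph{Proofs of the dual bound}
The Lagrangian route is also taken by \citet{PVT}, \citet[Section~7.2]{Liu} and
\citet{Salman}, and by \citet{Bunel} for a related dual. The closest
formulations to ours are those of \citet{PVT}, who treat affine and nonlinear
layers uniformly, and \citet{Berrada}, whose bound is a sum of maximized
differences between functions attached to consecutive layers. Both derive
validity from a relaxed problem and weak duality. The cancellation we use is
the classical argument with potentials, familiar from shortest paths
\citep{Johnson} and dissipative systems \citep{Willems}.

\paragraph{Equivalence with convex relaxations}
For ReLU networks, \citet{Dual} compute the neuron terms of both duals in three
regimes, minimize over an auxiliary multiplier, and reduce a maximum of four
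expressions to a maximum of three. \citet[Theorem~4.2]{Salman} extend the
equivalence to general nonlinearities using the Fenchel--Moreau theorem. Our
proof needs neither those computations nor that theorem. It uses the
well-known description of Ehlers' constraints as a triangle with corners on the
graph of the ReLU, which \citet{Bunel} also exploit.

\section{VERIFICATION ALONG A FORWARD PASS}

\subsection{NOTATION}
A \emph{forward pass} starts at a point $x^0$ of a nonempty input set $\Sin$
and computes
\begin{equation}
z^l=W^lx^l+b^l,\qquad x^{l+1}_k=h^l_k(z^l_k),\qquad l=0,\ldots,L-1,
\label{eq:pass}
\end{equation}
where $k$ runs over the coordinates of $z^l$. The set $\Sin$ and the functions
$h^l_k:\mathbb{R}\to\mathbb{R}$ are arbitrary. As in \citet{Dual}, bounds on
the activations are given: boxes $X^1,\ldots,X^{L-1}$ and intervals
$Z^l_k=[\zl^l_k,\zu^l_k]$ such that $x^l\in X^l$ and $z^l_k\in Z^l_k$ in every
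forward pass. We put $X^0=\Sin$.

\subsection{VERIFICATION PROBLEM}
The largest violation of the specification $\ip{c}{x^L}+d\le0$ is
\[
P=\sup\{\ip{c}{x^L}+d:\ (x,z)\text{ is a forward pass}\}.
\]
Specifications with several inequalities are treated one inequality at a time.

\subsection{BOUNDING THE LARGEST VIOLATION}
The multipliers are free vectors $\mu^0,\ldots,\mu^{L-1}$ and
$\lambda^0,\ldots,\lambda^{L-2}$, with $\mu^l$ and $\lambda^l$ of the same
dimension as $z^l$. Set $\lambda^{-1}=0$ and $\lambda^{L-1}=-c$. The dual
objective of \citet{Dual} is
\begin{equation}
D(\lambda,\mu)=d+\sum_{l=0}^{L-1}\Bigl(f_l+\sum_k\tilde f_{l,k}\Bigr),
\label{eq:D}
\end{equation}
where
\begin{equation}
f_l=\sup_{u\in X^l}\bigl\{\ip{\lambda^{l-1}}{u}-\ip{\mu^l}{W^lu+b^l}\bigr\},
\qquad
\tilde f_{l,k}=\sup_{t\in Z^l_k}\bigl\{\mu^l_kt-\lambda^l_kh^l_k(t)\bigr\}.
\label{eq:terms}
\end{equation}
The convention $\lambda^{-1}=0$ includes their input term as $f_0$. We write
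suprema so that attainment need not be assumed. All terms lie in
$(-\infty,+\infty]$.

\begin{theorem}[\citealp{Dual}]\label{thm:main}
We have $P\le D(\lambda,\mu)$ for every $(\lambda,\mu)$, and hence
$P\le\inf D$. Moreover $D$ is convex, so minimizing it is an unconstrained
convex problem.
\end{theorem}
\begin{proof}
Fix a forward pass. Taking $u=x^l$ and $t=z^l_k$ in \eqref{eq:terms} gives
\[
f_l\ge\ip{\lambda^{l-1}}{x^l}-\ip{\mu^l}{z^l},
\qquad
\sum_k\tilde f_{l,k}\ge\ip{\mu^l}{z^l}-\ip{\lambda^l}{x^{l+1}}.
\]
Add these for $l=0,\ldots,L-1$. The right sides telescope, leaving
\[
D(\lambda,\mu)\ge d+\ip{\lambda^{-1}}{x^0}-\ip{\lambda^{L-1}}{x^L}
=d+\ip{c}{x^L}.
\]
The pass was arbitrary, so $D(\lambda,\mu)\ge P$.

The expressions in braces in \eqref{eq:terms} are affine in $(\lambda,\mu)$.
The epigraph of each term is thus an intersection of half-spaces, so each term
is convex, and so is their sum.
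\end{proof}

Max-pooling needs no further argument. For a layer that does not act
coordinatewise, $\sum_k\tilde f_{l,k}$ is replaced by the supremum of
$\ip{\mu^l}{t}-\ip{\lambda^l}{h^l(t)}$ over $t\in\prod_kZ^l_k$, and we take
$t=z^l$.

\subsection{COMPARISON WITH THE LP RELAXATION}
The proof of the main theorem is complete, and we turn to its companion. Let
every activation be $h(z)=\max(z,0)$. When discussing one neuron we write
$(z,x)$ for $(z^l_k,x^{l+1}_k)$ and $[\zl,\zu]$ for $Z^l_k$. Call the neuron
\emph{unstable} if $\zl<0<\zu$. Otherwise it is \emph{stable}, and $x=h(z)$ is
a linear equation on $[\zl,\zu]$.

The relaxation of \citet{Ehlers} maximizes $\ip{c}{x^L}+d$ subject to
\eqref{eq:pass} and the domain constraints $x^l\in X^l$, $z^l_k\in Z^l_k$ for
$l<L$, except that at each unstable neuron $x=h(z)$ is replaced by
\begin{equation}
x\ge0,\qquad x\ge z,\qquad x\le\frac{\zu\,(z-\zl)}{\zu-\zl}.
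\label{eq:triangle}
\end{equation}
The interval bounds $h(\zl)\le x\le h(\zu)$ on the outputs are implied by these
constraints and are omitted. The relaxation is an LP when $\Sin$ is a
polyhedron, although we do not need this.

Following \citet{Dual}, we form its dual by keeping the domain constraints and
attaching multipliers to the others. To choose the multipliers of a neuron is
to choose an \emph{admissible} function $\phi_{l,k}(z,x)$. This means a real
multiple of $x-h(z)$ at a stable neuron, and a nonnegative combination of the
three slacks in \eqref{eq:triangle} at an unstable one. The dual minimizes,
over $\mu$ and admissible $\phi$, the function
\begin{equation}
G(\phi,\mu)=\sup_{x,z}\Bigl\{\ip{c}{x^L}+d
+\sum_l\ip{\mu^l}{z^l-W^lx^l-b^l}
+\sum_{l,k}\phi_{l,k}(z^l_k,x^{l+1}_k)\Bigr\},
\label{eq:G}
\end{equation}
where only the domain constraints are imposed. Let $\Lambda(\phi)^l_k$ be the
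coefficient of $x$ in $\phi_{l,k}$. Since $x^L$ is free in \eqref{eq:G}, we
have $G=+\infty$ unless $\Lambda(\phi)^{L-1}=-c$.

\begin{theorem}[\citealp{Dual}]\label{thm:lp}
For a ReLU network and every $(\lambda,\mu)$, with $\lambda^{L-1}=-c$ as before,
\[
D(\lambda,\mu)=\min\{G(\phi,\mu):\ \phi\text{ admissible},\
\Lambda(\phi)=\lambda\}.
\]
Thus the two duals have the same optimal value, and a minimizer of either
yields a minimizer of the other.
\end{theorem}
\begin{proof}
Deferred to Appendix section~\ref{sec:lp}.
\end{proof}

\section{CONCLUSIONS}
The dual verification bound is valid because its terms dominate the successive
differences of a single sequence along any forward pass. For ReLU networks it
agrees with the LP dual because an affine function on a triangle is determined
by its values at the corners. Both proofs work directly from the definitions.
The remaining theorems of \citet{Dual} concern different algorithms, for
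networks with one hidden layer, and are not treated here.

\section{APPENDIX}

\subsection{PROOF OF THEOREM \ref{thm:lp}}\label{sec:lp}
\begin{proof}
Let $\Lambda(\phi)=\lambda$ and write
$\phi_{l,k}(z,x)=\lambda^l_kx+\psi_{l,k}(z)$. Maximizing over each $x^l$ and
each $z^l_k$ separately in \eqref{eq:G} gives
\[
G(\phi,\mu)=d+\sum_l\Bigl(f_l+\sum_kg_{l,k}\Bigr),
\qquad
g_{l,k}=\sup_{z\in Z^l_k}\{\mu^l_kz+\psi_{l,k}(z)\}.
\]
Compare this with \eqref{eq:D}, fix a neuron and drop its indices. It suffices
to show that $g\ge\tilde f$ for every admissible $\phi$ with $x$-coefficient
$\lambda$, with equality for one of them.

An admissible $\phi$ is nonnegative on the graph of $h$ over $[\zl,\zu]$. This
says $\psi\ge-\lambda h$, so $g\ge\tilde f$.

At a stable neuron, $\phi=\lambda(x-h(z))$ gives equality. At an unstable
neuron take
\[
\phi(z,x)=\tilde f-\mu z+\lambda x .
\]
Then $\mu z+\psi(z)$ is constantly $\tilde f$, so $g=\tilde f$. To see that
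$\phi$ is admissible, rescale the slacks of \eqref{eq:triangle} by positive
constants to
\[
s_1=\frac{x}{\zu},\qquad s_2=\frac{x-z}{-\zl},\qquad
s_3=\frac{\zu(z-\zl)-(\zu-\zl)x}{-\zl\,\zu},
\]
and let $v_1=(\zu,\zu)$, $v_2=(\zl,0)$, $v_3=(0,0)$. Since
$s_i(v_j)=\delta_{ij}$, we have
\[
\phi=\phi(v_1)s_1+\phi(v_2)s_2+\phi(v_3)s_3,
\]
because both sides are affine and agree at three noncollinear points. Each
$v_i$ lies on the graph of $h$ over $[\zl,\zu]$, so $\phi(v_i)\ge0$ by the
definition of $\tilde f$.
\end{proof}

\subsection{GENERAL NONLINEARITIES}
Let $h$ be any activation bounded on $[\zl,\zu]$, with greatest convex minorant
$\underline h$ and least concave majorant $\overline h$ there. Relax the neuron
to $\underline h(z)\le x\le\overline h(z)$, as \citet{Salman} do, and call the
nonnegative combinations of these two slacks admissible. For an unstable ReLU
this merges the first two constraints of \eqref{eq:triangle}, which is the form
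that \citet{Dual} dualize in their proof.

Theorem~\ref{thm:lp} holds for this dual too. The proof that $g\ge\tilde f$ is
unchanged, so we only need an admissible $\phi$ with $g\le\tilde f$. If
$\lambda=0$, take $\phi=0$. If $\lambda>0$, the affine function
$(\mu z-\tilde f)/\lambda$ lies below $h$ by the definition of $\tilde f$, and
therefore below $\underline h$. Hence $\mu z-\lambda\underline h(z)\le\tilde f$,
and $\phi=\lambda(x-\underline h(z))$ works. If $\lambda<0$, the same affine
function lies above $h$, and therefore above $\overline h$, and
$\phi=(-\lambda)(\overline h(z)-x)$ works.

Nothing here requires the sets $X^l$ to be bounded. Taking them to be whole
spaces for $l\ge1$ recovers Theorem~4.2 of \citet{Salman} for coordinatewise
activations, without the Fenchel--Moreau theorem.

\end{document}
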